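# Exact conditions for inference and variable selection with a data-driven number of components in partial functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The scalar coefficients of a partial functional linear model are usually estimated after $m$ functional principal components have been projected out. The theory treats $m$ as deterministic, whereas in practice it is chosen from the data. We determine exactly when this practice is valid. Let $\rho_m$ be the variance of the scalar covariates explained by the components beyond the $m$th. Cross-validation, GCV and AIC give an efficient estimator at every infinite-dimensional slope function if and only if $\sum_m(\rho_m/m)^{1/2}<\infty$. BIC does so if and only if $\rho_m$ eventually vanishes. When these conditions fail, root-$n$ consistency fails for generic slopes, however fast their coefficients decay. Some rule combines efficiency with the oracle prediction rate if and only if $m\rho_m\to0$. We also obtain exact conditions for the oracle property of penalized estimators, and we prove the same characterizations for series estimation in the classical partially linear model.

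**Keywords** Partial functional linear regression · Cross-validation · Information criteria · Undersmoothing · Variable selection

## 1 Introduction

Principal component regression is a standard way of relating a scalar response to a random curve; see Cai and Hall (2006), Hall and Horowitz (2007) and Hsing and Eubank (2015). In many studies the curve is a confounder, and interest centers on a few scalar covariates. This leads to the model

$$Y=\int_{\mathcal T}\gamma(t)X(t)\,dt+Z^T\beta_0+\varepsilon, \tag{1.1}$$

where $X$ and $\gamma$ belong to $L_2(\mathcal T)$ and $Z\in\mathbb R^d$. Shin (2009) proved asymptotic normality of the principal component estimator of $\beta_0$, Shin and Lee (2012) studied prediction, and Kong et al. (2016) treated high-dimensional covariates. Tang and Jin (2019) sought asymptotic normality and the oracle property of Fan and Li (2001) without restricting the dependence of $Z$ on $X$. They proposed choosing the number $m$ of components by cross-validation or BIC. Their theorems, like the others, concern deterministic $m$.

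These criteria aim at prediction, and it is an old question whether tuning for prediction permits inference on $\beta_0$. In partially linear models, Rice (1986) showed that undersmoothing can be necessary, and Speckman (1988) showed how to avoid it. Under smoothness assumptions, Chen and Shiau (1994) and Hong (1999) justified data-driven spline and kernel estimators. Bunea (2004) treated penalized selection of a sieve whose dimension is forced to grow polynomially, and Kang (2021) studied specification searches under undersmoothing conditions.

For deterministic tuning, the bias of a series estimator is bounded by a product of two approximation errors (Donald and Newey 1994), and smoothness $1/2$ is known to be critical (Newey and Robins 2018; McGrath and Mukherjee 2022). Bickel and Ritov (2003) studied the related plug-in property. Qiu et al. (2021) pointed out the lack of efficiency guarantees for cross-validated sieves, and gave one for a data-adaptive series under a strong smoothness condition. We know of no earlier necessary and sufficient condition for the usual selection criteria.

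In this paper we give such conditions. They involve only the sequence $\rho_m$ defined in (2.1), the variance of $Z$ explained by the principal components beyond the $m$th.

| Choice of $m$ | Efficient at every infinite-dimensional slope if and only if |
|---|---|
| BIC | $\rho_m=0$ for some $m$ |
| Cross-validation, GCV, AIC | $\sum_m(\rho_m/m)^{1/2}<\infty$ |
| Some rule with the oracle prediction rate | $m\rho_m\to0$ |

The positive results need no smoothness of $\gamma$, no lower bound on eigenvalue gaps and no linearity of $E(Z\mid X)$. The negative results hold within every class defined by upper bounds on the coefficients of $\gamma$. Thus validity is decided by the covariates, and such smoothness assumptions on the slope cannot restore it. The same conditions govern variable selection.

Section 2 defines the estimators and states the main results. Section 3 deals with variable selection. Section 4 computes the bias exactly in a Brownian example, and Sect. 5 treats the classical partially linear model. The proofs are in the Appendix.

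## 2 Selection rules and asymptotic results

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1), with $d$ fixed. The error is independent of $(X,Z)$ and has mean zero and variance $\sigma^2>0$. Suppose that $K=E(X\otimes X)$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and a complete orthonormal system of eigenfunctions $\phi_j$. For centered $X$, this is the covariance operator. Put $\gamma_j=\langle\gamma,\phi_j\rangle$, $\eta_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ and

$$a_j=E(Z\eta_j),\quad G=\sum_ja_j\eta_j,\quad H=Z-G,\quad \Omega=E(HH^T),\quad \rho_m=\sum_{j>m}|a_j|^2. \tag{2.1}$$

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=n^{-1}\sum_iX_i\otimes X_i$. Bold letters denote sample vectors and matrices with $n$ rows. In particular, $\mathbf Xh=(\langle X_i,h\rangle)_{i\le n}$ and $\mathbf W=\mathbf X\gamma$. Let $P_m$ project onto the span of $\mathbf X\hat\phi_1,\dots,\mathbf X\hat\phi_m$. The estimator of Shin (2009) and Tang and Jin (2019) is

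$$\hat\beta_m=\hat\Omega_m^{-1}\mathbf Z^T(I-P_m)\mathbf Y/n,\qquad \hat\Omega_m=\mathbf Z^T(I-P_m)\mathbf Z/n, \tag{2.2}$$

with the Moore–Penrose inverse if necessary.

Let $Q_m$ project onto the sum of the ranges of $P_m$ and $\mathbf Z$. Write $e_m=(I-Q_m)\mathbf Y$, $R_m=\|e_m\|^2$ and $h_{im}=(Q_m)_{ii}$. We consider a minimizer $\hat m$ over $1\le m\le M_n$ of one of the criteria

$$\mathrm{AIC}=R_m\exp(2m/n),\qquad \mathrm{BIC}=R_m\exp(m\log n/n),$$

$$\mathrm{GCV}=\frac{R_m}{\{1-(m+d)/n\}^2},\qquad \mathrm{CV}=\sum_{i=1}^n\frac{e_{im}^2}{(1-h_{im})^2}.$$

This BIC is equivalent to that of Tang and Jin (2019). CV is leave-one-out cross-validation with the estimated scores held fixed, and is set to infinity if some $h_{im}=1$. We do not treat the variant that recomputes the eigenfunctions after each deletion.

**Assumption 1** $E(\eta_1^2+\cdots+\eta_k^2)^2\le Ck^2$ for all $k$.

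**Assumption 2** For some $\tau>1$, $\lambda_k/\lambda_j\le C(j/k)^\tau$ whenever $j\le k$.

**Assumption 3** $E(|Z|^4+|H|^4+\varepsilon^4)<\infty$, and $\Omega$ is invertible.

**Assumption 4** $\sqrt n/\log n\le M_n\le n/5$. For CV, also $M_n=o(\sqrt n)$.

Assumption 1 follows from the usual condition $\sup_jE\eta_j^4<\infty$. Assumption 2 allows polynomial and exponential decay, with arbitrarily small gaps.

We call a rule $\hat m$ *efficient at* $\gamma$ if

$$\sqrt n(\hat\beta_{\hat m}-\beta_0)=\Omega^{-1}n^{-1/2}\sum_{i=1}^nH_i\varepsilon_i+o_p(1). \tag{2.3}$$

The limit law is then $N(0,\sigma^2\Omega^{-1})$, which attains the information bound for normal errors. Whenever we prove (2.3), we also prove $\hat\Omega_{\hat m}\to_p\Omega$ and $R_{\hat m}/n\to_p\sigma^2$. The Wald confidence ellipsoid based on these estimators then has the nominal limiting coverage.

Let $\Gamma$ be the set of $\gamma\in L_2(\mathcal T)$ with infinitely many nonzero $\gamma_j$. The remaining slopes give a parametric selection problem, for which see Leeb and Pötscher (2005).

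A *rectangle* is a set $\mathcal R=\{\gamma:|\gamma_j|\le w_j\text{ for all }j\}$, where $w_j>0$ and $\sum w_j^2<\infty$. It is compact in $L_2(\mathcal T)$. A property holds for *generic* $\gamma\in\mathcal R$ if it holds outside a meager subset, that is, a countable union of nowhere dense sets. A generic slope belongs to $\Gamma$.

Given $A_n\ge1$, we say that a rule *fails at order* $A_n$ if the following holds for generic $\gamma$ in every rectangle. Along some subsequence of sample sizes, $\sqrt n|\hat\beta_{\hat m}-\beta_0|/A_n\to_p\infty$ and the coverage of the Wald ellipsoid tends to zero.

The central condition is

$$\sum_{m=1}^\infty(\rho_m/m)^{1/2}<\infty. \tag{2.4}$$

**Theorem 2.1** *Let Assumptions 1–4 hold, and let $\hat m$ be chosen by CV, GCV or AIC.*

1. *If (2.4) holds, $\hat m$ is efficient at every $\gamma\in\Gamma$.*
2. *Otherwise $\hat m$ fails at order $1$.*

**Theorem 2.2** *Let Assumptions 1–4 hold, and let $\hat m$ be chosen by BIC.*

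1. *If $\rho_m=0$ for some $m$, then $\hat m$ is efficient at every $\gamma\in\Gamma$. Otherwise it fails at every order $A_n=o(\sqrt{\log n})$.*
2. *If (2.4) holds, then $\hat\beta_{\hat m}-\beta_0=o_p(\sqrt{\log n/n})$ at every $\gamma\in\Gamma$. Otherwise $\hat m$ fails at order $\sqrt{\log n}$.*

**Remark 2.1** The series (2.4) is the one in the criterion of Stechkin (1955) for absolute convergence of orthogonal series. Informally, it arises as follows. AIC overlooks a signal of norm about $\sqrt{k/n}$ spread over components $k,\dots,2k$. This signal can contribute up to about $\sqrt{k\rho_k}$ to the standardized bias. Many dyadic blocks can hide such signals at once, and their contributions add.

**Remark 2.2** It is commonly assumed that each coordinate of $G$ equals $\langle g,X\rangle$ for some $g\in L_2(\mathcal T)$. Then $\rho_m=O(\lambda_m)$, so (2.4) holds and CV is valid at every $\gamma\in\Gamma$. BIC is not, unless each such $g$ is a finite combination of eigenfunctions.

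We next ask whether any rule can serve both prediction and inference. Put

$$\mathrm{PE}(m)=\{\|(I-Q_m)\mathbf W\|^2+\sigma^2(m+d)\}/n.$$

For a design of full rank, this is the conditional mean squared error of the fitted values. A rule is now any measurable function of the data with values in $\{1,\dots,n\}$. Call it *adaptive at* $\gamma$ if $\mathrm{PE}(\hat m)=O_p\{\min_m\mathrm{PE}(m)\}$.

One rule will be of the type introduced by Lepski (1990). Let $N$ be the largest power of two not exceeding $\sqrt n/\log n$, and put $\tilde\sigma^2=R_N/n$. Let $\hat m_L$ be the smallest power of two $m\le N$ such that

$$R_m-R_k\le\tilde\sigma^2(k+k^{2/3})\quad\text{for all powers of two }k\in(m,N]. \tag{2.5}$$

**Theorem 2.3** *Let Assumptions 1–3 hold.*

1. *If $m\rho_m\to0$, then $\hat m_L$ is adaptive and efficient at every $\gamma\in\Gamma$.*
2. *Suppose that $m\rho_m\not\to0$ and that $\varepsilon$ has a Lebesgue density. For every rule, every $\beta_0$ and every rectangle, the slopes at which the rule is both adaptive and efficient form a meager set.*

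Hence undersmoothing is unavoidable exactly when $m\rho_m\not\to0$. The thresholds in Theorems 2.1 and 2.3 differ, as $\rho_m\asymp1/(m\log^2m)$ shows.

When undersmoothing is needed, it can be done without using the responses. Let $\hat m_E$ be the number of $j$ with $\hat\lambda_j\ge\hat\lambda_1/n$.

**Proposition 2.1** *Under Assumptions 1 and 3, $\hat m_E$ is efficient at every $\gamma\in L_2(\mathcal T)$.*

## 3 Variable selection with a data-driven number of components

Let $p_\nu$ be a folded concave penalty such as SCAD or MCP. We use only three properties: for some constant $C$, $0\le p_\nu'\le C\nu$, $p'_\nu(x)\ge\nu/C$ for $0\le x\le\nu/C$, and $p'_\nu(x)=0$ for $x\ge C\nu$. The one-step estimator of Tang and Jin (2019), with $\hat m$ in place of a deterministic $m$, is

$$\hat\beta_{\rm PLS}=\arg\min_\beta\Big\{\|(I-P_{\hat m})(\mathbf Y-\mathbf Z\beta)\|^2+n\sum_{k=1}^dp'_{\nu_n}(|\hat\beta_{\hat m,k}|)\,|\beta_k|\Big\}. \tag{3.1}$$

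It is *selection consistent* if its support equals that of $\beta_0$ with probability tending to one. It has the *oracle property* if, in addition, $\sqrt n(\hat\beta_{\rm PLS}-\beta_0)$ restricted to that support converges to $N(0,\sigma^2\Omega_{11}^{-1})$. Here $\Omega_{11}$ is the corresponding block of $\Omega$.

**Theorem 3.1** *Let Assumptions 1–4 hold, and let $\nu_n\to0$ and $\sqrt n\nu_n\to\infty$. Each property below is required for all $\beta_0\in\mathbb R^d$ and all $\gamma\in\Gamma$.*

1. *With CV, GCV or AIC, the oracle property holds if and only if (2.4) holds.*
2. *With BIC, the oracle property holds if and only if $\rho_m=0$ for some $m$.*
3. *With BIC and $\nu_n\asymp\sqrt{\log n/n}$, selection consistency holds if and only if (2.4) holds.*
4. *With $\hat m_E$, the oracle property always holds.*

## 4 An example with Brownian curves

The negative results above use category arguments, but failure also occurs in very simple models. Let $X$ be standard Brownian motion on $[0,1]$, and let

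$$Z=X(1)+H,\qquad\gamma(t)=t, \tag{4.1}$$

where $H\sim N(0,\omega^2)$ is independent of $X$. Thus the scalar covariate is a noisy version of the current level of the curve. Here $\lambda_j=\{(j-1/2)\pi\}^{-2}$, $a_j^2=2\lambda_j$ and $\gamma_j^2=2\lambda_j^2$, so that $m\rho_m\to2/\pi^2$.

**Theorem 4.1** *In model (4.1), let $E\varepsilon^4<\infty$ and let Assumption 4 hold. Put $b=\sqrt2\,\sigma/(3\pi\omega^2)$. Then*

$$\sqrt n(\hat\beta_{\hat m}-\beta_0)\to_dN(b,\sigma^2/\omega^2)\quad\text{for AIC},$$

$$\sqrt{n/\log n}\,(\hat\beta_{\hat m}-\beta_0)\to_pb\quad\text{for BIC}.$$

For $\omega=0.1$, the nominal 95% interval after AIC has limiting coverage of about 68%. After BIC, its coverage tends to zero for every $\omega$.

**Remark 4.1** The proof also gives $\sqrt n(\hat\beta_m-\beta_0)\to_p\infty$ for $m=\lfloor\log n\rfloor$. Theorem 2.1 of Tang and Jin (2019) permits this choice, so it needs an additional condition on the bias.

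## 5 The classical partially linear model

Consider $Y=f(T)+Z^T\beta_0+\varepsilon$, with $\varepsilon$ independent of $(T,Z)$. Let $P_m$ now project onto the first $m$ terms of a fixed basis, evaluated at $T_1,\dots,T_n$. Let $\eta_1,\eta_2,\dots$ be the Gram–Schmidt orthonormalization of this basis under the law of $T$. For a complete basis, $G=E(Z\mid T)$ and $\rho_m$ is its squared approximation error.

Fix $\tau>1$ and write $f(T)=\sum_jj^{-\tau/2}\gamma_j\eta_j$ with $\sum\gamma_j^2<\infty$. Define $\Gamma$ and rectangles in terms of $(\gamma_j)$.

**Theorem 5.1** *Under Assumptions 1, 3 and 4, Theorems 2.1–2.3 and parts 1–3 of Theorem 3.1 hold for this series estimator.*

For the trigonometric basis and a design density bounded away from zero and infinity, Assumption 1 holds. Condition (2.4) then says that $E(Z\mid T=\cdot)$ belongs to the periodic Besov space $B^{1/2}_{2,1}$. Membership in this space is therefore exactly what cross-validated series estimation requires.

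## 6 Appendix: Proofs

We write $C$ for constants that may change from line to line, and "w.h.p." for "with probability tending to one". Matrices with $n$ rows and $d$ columns carry the Frobenius norm. Put $c_n=\log n$ for BIC and $c_n=2$ for the other criteria.

The integer $N$ is as in (2.5), except that $N=M_n$ when CV is considered. With $N'=\lfloor N/\log n\rfloor$, we have $N=o(\sqrt n)$ and $n(N')^{-\tau}=o(N)$. Define

$$r_m=(I-Q_m)\mathbf W,\qquad \hat\rho_m=\|(I-P_m)\mathbf G\|^2/n,\qquad q_m=\operatorname{rank}Q_m,$$

$$U_m=\|Q_m\boldsymbol\varepsilon\|^2,\qquad V_m=\sum_ih_{im}\varepsilon_i^2,\qquad \bar h_m=\max_ih_{im},$$

$$S_m=n^{-1/2}\mathbf Z^T(I-P_m)(\mathbf W+\boldsymbol\varepsilon)=\sqrt n\,\hat\Omega_m(\hat\beta_m-\beta_0).$$

Let $\Pi_m$ and $\hat\Pi_m$ project onto the first $m$ true and empirical eigenfunctions. Since $P_m\mathbf X=\mathbf X\hat\Pi_m$,

$$\|(I-P_m)\mathbf Xh\|^2\le n\hat\lambda_{m+1}\|(I-\hat\Pi_m)h\|^2. \tag{A.1}$$

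For summable decreasing weights $x_j\ge0$, summation by parts and Assumption 1 give

$$E\Big(\sum_jx_j\eta_j^2\Big)^2\le C\Big(\sum_jx_j\Big)^2. \tag{A.2}$$

Hence $E\|X\|^4<\infty$ and $\|\hat K-K\|=O_p(n^{-1/2})$. For fixed $j$, it follows that $\hat\lambda_j\to_p\lambda_j$ and $\|\hat\Pi_j-\Pi_j\|=O_p(n^{-1/2})$ (Hsing and Eubank 2015, Chap. 5).

Finally, for integers $t,\ell\ge0$ put

$$B_t=\{j:2^t\le j<2^{t+1}\},\qquad\alpha_t^2=\sum_{j\in B_t}|a_j|^2,\qquad b_\ell=\sum_{t\ge0}\alpha_t\min\{1,2^{-(\ell-t)\tau/2}\}.$$

We have $\alpha_{\ell+1}\le\rho_{2^\ell}^{1/2}\le b_\ell$. Since $\tau>1$, the sequence $2^{\ell/2}b_\ell$ is the convolution of $2^{t/2}\alpha_t$ with a summable sequence. Using Cauchy condensation for the first line, we obtain

$$\begin{aligned}(2.4)&\iff\sum_t2^{t/2}\alpha_t<\infty\iff\sum_\ell2^{\ell/2}b_\ell<\infty,\\ m\rho_m\to0&\iff2^{t/2}\alpha_t\to0\iff2^{\ell/2}b_\ell\to0.\end{aligned} \tag{A.3}$$

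**Lemma A.1** *Fix $m$ and a finitely supported sequence $u$. Put $\mathbf v=n^{-1/2}\sum_ju_j\boldsymbol\eta_j$ and $\mu_m=\sum_{j>m}a_ju_j$.*

(a) *$\hat\rho_m\to_p\rho_m$ and $\|(I-P_m)\mathbf W\|^2/n\to_p\sum_{j>m}\lambda_j\gamma_j^2$. If $\gamma_j\ne0$ for some $j>m$, then $\|r_m\|^2/n$ has a positive limit in probability.*

(b) *$n^{-1/2}\mathbf Z^T(I-P_m)\mathbf v\to_p\mu_m$, $\|\mathbf v\|^2\to_p\sum u_j^2$, and*

$$\|Q_m\mathbf v\|^2\le\sum_{j\le m}u_j^2+\|\Omega^{-1}\||\mu_m|^2+o_p(1).$$

(c) *For fixed $J\le J'$ and $x>0$,*

$$\limsup_nP\Big\{\max_{J\le m\le J'}n^{-1/2}|\mathbf Z^T(I-P_m)\boldsymbol\varepsilon-\mathbf H^T\boldsymbol\varepsilon|\ge x\Big\}\le\sigma^2\rho_J/x^2.$$

*Proof* With suitable signs, $\hat\phi_j\to_p\phi_j$ for $j\le m$. The normalized inner products in (a) and (b) therefore converge to their population values. In particular,

$$\|r_m\|^2/n\to_p\min_{y\in\mathbb R^d}\Big\{y^T\Omega y+\sum_{j>m}(\lambda_j^{1/2}\gamma_j-a_j^Ty)^2\Big\},$$

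and $\hat\Omega_m\to_p\Omega_m=\Omega+\sum_{j>m}a_ja_j^T$. Also $\|Q_m\mathbf v\|^2\to_p\sum_{j\le m}u_j^2+\mu_m^T\Omega_m^{-1}\mu_m$. This proves (a) and (b).

The normalized vector in (c) equals $n^{-1/2}\sum_i\varepsilon_i\sum_{j>m}a_j\eta_{ij}+o_p(1)$. Jointly in $m$, it converges to a Gaussian process with independent increments as $m$ decreases. Doob's inequality gives (c). □

By (a) and monotonicity, if $\gamma\in\Gamma$ and $\|r_{\hat m}\|^2=o_p(n)$, then $\hat m\to_p\infty$.

**Lemma A.2** *Put $K_k=K+\lambda_kI$.*

(a) *For each $k$, $\pm(\hat K-K)\le\vartheta_kK_k$, where $E\vartheta_k^2\le Ck^2/n$.*

(b) *$\|r_{N'}\|^2=o_p(N)$.*

(c) *W.h.p., $\hat\rho_{2^\ell}^{1/2}\le Cb_\ell+\zeta_n$ for all $2^\ell\le N$, where $E\zeta_n^2=\rho_N$.*

(d) *There are variables $L_k\ge0$ with $EL_k\le Ck$ such that, w.h.p., for all $k\le N$,*

$$q_k=k+d,\qquad\|P_k\mathbf H\|^2+\sqrt n\,\bar h_k\le L_k.$$

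*Proof* We compare regularized operators, as in Caponnetto and De Vito (2007). Assumption 2 gives $\sum_j\lambda_j/(\lambda_j+\lambda_k)\le Ck$, so $E\|K_k^{-1/2}X\|^4\le Ck^2$ by (A.2). Part (a) follows on taking $\vartheta_k$ to be the Hilbert–Schmidt norm of $K_k^{-1/2}(\hat K-K)K_k^{-1/2}$.

We now work on the event $\vartheta_N\le1/4$, which holds w.h.p. For all $k\le N$,

$$\pm(\hat K-K)\le K_k/4,\qquad\lambda_k/2\le\hat\lambda_k\le3\lambda_k/2. \tag{A.4}$$

Together with (A.1), this gives (b).

For (c), let $\zeta_n=n^{-1/2}\|\sum_{j>N}\boldsymbol\eta_ja_j^T\|$. The remaining part of $\mathbf G$ is $\sum_t\mathbf Xg_t$, where $g_t=\sum_{j\in B_t,\,j\le N}\lambda_j^{-1/2}\phi_ja_j^T$. By (A.4) with $k=N$, we have $\|\mathbf Xg_t\|^2/n\le3\alpha_t^2/2$. For $t<\ell$, (A.1) also gives

$$\|(I-P_{2^\ell})\mathbf Xg_t\|^2/n\le\tfrac32\alpha_t^2\lambda_{2^\ell}/\lambda_{2^{t+1}}\le C2^{-(\ell-t)\tau}\alpha_t^2.$$

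The triangle inequality proves (c).

For (d), note that $\hat\lambda_j+\lambda_k\le3\hat\lambda_j$ for $j\le k$, and that $\hat K+\lambda_kI\ge3K_k/4$. Thus

$$P_k\le3n^{-1}\mathbf X(\hat K+\lambda_kI)^{-1}\mathbf X^*\le4n^{-1}\mathbf XK_k^{-1}\mathbf X^*. \tag{A.5}$$

Since $E(H\eta_j)=0$ for all $j$, this bounds $\|P_k\mathbf H\|^2$ by a variable with mean $4E(|H|^2\|K_k^{-1/2}X\|^2)\le Ck$. Lemma A.1(a) gives $\hat\rho_N=o_p(1)$. Hence $\|(I-P_N)\mathbf Z-\mathbf H\|=o_p(\sqrt n)$ and $\hat\Omega_k\ge\hat\Omega_N\to_p\Omega$. This proves the assertion about $q_k$.

Let $\tilde Z_i^T$ be the $i$th row of $(I-P_k)\mathbf Z$. Then

$$h_{ik}=(P_k)_{ii}+n^{-1}\tilde Z_i^T\hat\Omega_k^{-1}\tilde Z_i,\qquad|\tilde Z_i|\le|Z_i|+(P_k)_{ii}^{1/2}\|\mathbf Z\|.$$

So w.h.p. $h_{ik}\le CF_{ik}/n$ for all $i$ and $k\le N$, where $F_{ik}=\|K_k^{-1/2}X_i\|^2+|Z_i|^2$. Consequently $\sqrt n\,\bar h_k\le C(n^{-1}\sum_iF_{ik}^2)^{1/2}$, and the right side has mean at most $Ck$. □

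**Lemma A.3** *Suppose that $\hat m\to_p\infty$ and*

$$\|P_{\hat m}\mathbf H\|^2+U_{\hat m}=o_p(n),\qquad\mathbf H^TP_{\hat m}\boldsymbol\varepsilon=o_p(\sqrt n). \tag{A.6}$$

*Then $\hat\Omega_{\hat m}\to_p\Omega$, $R_{\hat m}/n\to_p\sigma^2$, $\hat\beta_{\hat m}\to_p\beta_0$, and*

$$\{\Omega+o_p(1)\}\sqrt n(\hat\beta_{\hat m}-\beta_0)=n^{-1/2}\mathbf H^T\boldsymbol\varepsilon+n^{-1/2}\mathbf G^Te_{\hat m}+o_p(1). \tag{A.7}$$

*Under Assumptions 1–3, (A.6) holds whenever $\hat m\le N$ w.h.p.*

*Proof* Lemma A.1(a) and monotonicity give $\hat\rho_{\hat m}=o_p(1)$ and $\|r_{\hat m}\|^2=o_p(n)$. Hence $(I-P_{\hat m})\mathbf Z-\mathbf H$ and $e_{\hat m}-\boldsymbol\varepsilon$ have norms $o_p(\sqrt n)$. This proves the first two limits.

The normal equations state that $\mathbf H^Te_{\hat m}+\mathbf G^Te_{\hat m}=0$, where

$$e_{\hat m}=(I-P_{\hat m})\{\mathbf W+\boldsymbol\varepsilon-\mathbf Z(\hat\beta_{\hat m}-\beta_0)\}.$$

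Moreover,

$$|\mathbf H^T(I-P_{\hat m})\mathbf W|\le\Big\|\sum_iH_iX_i\Big\|\,\|(I-\hat\Pi_{\hat m})\gamma\|=o_p(\sqrt n), \tag{A.8}$$

because the first factor is $O_p(\sqrt n)$ and the second is w.h.p. at most $\|(I-\hat\Pi_J)\gamma\|$ for each fixed $J$. This gives (A.7). Consistency follows from $|\mathbf G^Te_{\hat m}|\le(n\hat\rho_{\hat m}R_{\hat m})^{1/2}=o_p(n)$.

The last assertion follows from $\|P_N\mathbf H\|^2+U_N=O_p(N)$ and the Cauchy–Schwarz inequality. □

**Lemma A.4** *For each $x>0$,*

$$\lim_{J\to\infty}\sup_nP\big\{|U_m-\sigma^2q_m|+|V_m-\sigma^2q_m|>xm\text{ for some }m\ge J\big\}=0.$$

*Proof* Given the covariates, $U_m$ and $V_m$ have mean $\sigma^2q_m$ and variance at most $C(m+d)$. Chebyshev's inequality therefore gives summable bounds along the squares $m=s^2$. Both sequences are nondecreasing in $m$, and $q_{(s+1)^2}-q_{s^2}\le2s+1$. This covers the intermediate values. □

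Write each criterion as $\mathrm{Crit}(m)=R_m+D_m$, where $D_m\ge0$. For AIC, BIC and GCV, and large $n$,

$$D_k\le Cc_nkR_k/n\quad(k\le N),\qquad D_m\ge c_nmR_{M_n}/n\quad(m\le M_n). \tag{A.9}$$

If $\|r_{M_n}\|^2=o_p(n)$, then $R_{M_n}\ge3n\sigma^2/4$ w.h.p., by Lemma A.4 and $M_n\le n/5$.

For CV we have $\bar h_N=o_p(1)$ by Lemma A.2(d). Also $2h\le(1-h)^{-2}-1\le6h$ for $0\le h\le1/2$, and $e_k=\boldsymbol\varepsilon-Q_k\boldsymbol\varepsilon+r_k$. Thus w.h.p., for all slopes and all $k\le N$,

$$\begin{aligned}D_k&\le18(V_k+U_k+\bar h_k\|r_k\|^2),\\(D_k/2)^{1/2}&\ge V_k^{1/2}-\bar h_N^{1/2}(U_k^{1/2}+\|r_k\|).\end{aligned} \tag{A.10}$$

**Lemma A.5** *Let $\gamma\in\Gamma$, and let $\hat m$ minimize any of the four criteria. Then $\hat m\le N$ w.h.p. and $\hat m\to_p\infty$. If (2.4) holds, then $\mathbf G^Te_{\hat m}=o_p(\sqrt{nc_n})$.*

*Proof* For CV, $\hat m\le N$ by definition. For the other criteria, (A.9) and Lemmas A.2(b) and A.4 show that w.h.p., uniformly in $N<m\le M_n$,

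$$\begin{aligned}\mathrm{Crit}(m)-\mathrm{Crit}(N')&\ge\tfrac34c_n\sigma^2m-O_p(c_nN')-(U_m^{1/2}+\|r_{N'}\|)^2\\&\ge c_n\sigma^2m\{\tfrac14-o_p(1)\}.\end{aligned}$$

So $\hat m\le N$ w.h.p. Minimality gives

$$\|(Q_k-Q_{\hat m})\mathbf Y\|^2=R_{\hat m}-R_k\le D_k,\qquad\hat m\le k\le N. \tag{A.11}$$

By (A.9) and (A.10), $D_N=O_p(c_nN)$. Hence

$$\|r_{\hat m}\|\le\|r_N\|+D_N^{1/2}+U_N^{1/2}=O_p(\sqrt{c_nN}),$$

and so $\hat m\to_p\infty$. For CV, this bound also gives $\|r_k\|^2\le\sqrt n$ w.h.p. for all $k\ge\hat m$. For all four criteria we conclude that w.h.p.

$$D_k\le Cc_n\bar D_k\quad(\hat m\le k\le N),$$

where $\bar D_k=k+U_k+V_k+L_k$ satisfies $E\bar D_k\le Ck$.

Now assume (2.4), and put $k_\ell=(2^\ell\vee\hat m)\wedge N$. Then

$$\mathbf G^Te_{\hat m}=\sum_{\ell\ge0}\mathbf G^T(Q_{k_{\ell+1}}-Q_{k_\ell})\mathbf Y+\mathbf G^Te_N. \tag{A.12}$$

A summand vanishes unless $\hat m<2^{\ell+1}$ and $2^\ell<N$. In that case, (A.11) bounds its norm by $(n\hat\rho_{2^\ell}D_{2^{\ell+1}\wedge N})^{1/2}$. For each fixed $\ell_0$, the sum divided by $\sqrt{nc_n}$ therefore has norm w.h.p. at most

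$$C\sum_{\ell\ge\ell_0,\ 2^\ell<N}(b_\ell+\zeta_n)\bar D_{2^{\ell+1}\wedge N}^{1/2}.$$

This variable has mean at most $C\sum_{\ell\ge\ell_0}2^{\ell/2}b_\ell+C(N\rho_N)^{1/2}$. By (A.3), this bound tends to zero as $n\to\infty$ and then $\ell_0\to\infty$.

For the last term of (A.12), conditioning on the covariates gives

$$n^{-1/2}|\mathbf G^Te_N|\le\hat\rho_N^{1/2}\{\|r_N\|+O_p(1)\}=o_p(1),$$

since $N\hat\rho_N=o_p(1)$ and $\|r_N\|^2=o_p(N)$. □

For the converse, let $\mathcal E_n(x)$ be the event that $|S_m|>x$ for every minimizer $m$ of the criterion.

**Lemma A.6** *Let $\gamma^0=\sum_{j\le J}\gamma^0_j\phi_j$ with $\gamma_J^0\ne0$. For a finitely supported sequence $u$ that vanishes for $j\le J$, let $P^{(n)}$ denote probability under the slope*

$$\gamma^{(n)}=\gamma^0+\sqrt{c_n/n}\sum_ju_j\lambda_j^{-1/2}\phi_j.$$

(a) *Suppose that (2.4) fails. For each criterion and all $A,\delta>0$, some $u$ satisfies $\liminf_nP^{(n)}\{\mathcal E_n(A\sqrt{c_n})\}\ge1-\delta$.*

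(b) *Suppose that $\rho_J>0$. For BIC, there are $u$ and $x>0$ such that $P^{(n)}\{\mathcal E_n(x\sqrt{\log n})\}\to1$.*

*Proof* Here $\mathbf W=\mathbf X\gamma^0+\sqrt{c_n}\,\mathbf v$. By (A.1), $\kappa_n=\|(I-P_J)\mathbf X\gamma^0\|=O_p(1)$. Thus $\|r_J\|=O_p(\sqrt{c_n})$ and $\mathrm{Crit}(J)/n\to_p\sigma^2$. For $m<J$, Lemma A.1(a) shows that $R_m/n$ has a limit greater than $\sigma^2$. So w.h.p. no minimizer is smaller than $J$. For $m>J$,

$$(R_J-R_m)^{1/2}\le U_m^{1/2}+\kappa_n+\sqrt{c_n}\,\|Q_m\mathbf v\|. \tag{A.13}$$

(a) We choose constants $A_0$, $B$ and $J'$, in this order, and then choose $u$.

By (A.9), (A.10) and Lemma A.1(c), there is an $A_0$ with the following property. For every fixed $J'$ and $u$, the bounds

$$\kappa_n\le A_0,\quad D_J\le A_0c_n,\quad\max_{J\le m\le J'}n^{-1/2}|\mathbf Z^T(I-P_m)(\mathbf X\gamma^0+\boldsymbol\varepsilon)|\le A_0 \tag{A.14}$$

hold with probability at least $1-\delta/2-o(1)$. The constant does not depend on $u$, because $u$ enters the bounds for $D_J/c_n$ only through $o_p(1)$ terms. Put $B=d(A+A_0+1)$.

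By Lemma A.4, we can take $J'>J$ so large that, with probability at least $1-\delta/2$,

$$U_m\le1.02\sigma^2m,\qquad V_m\ge\sigma^2(q_m-0.01m)\qquad\text{for all }m>J'. \tag{A.15}$$

Enlarge $J'$ so that, for $m>J'$,

$$A_0\le0.01\sigma^2m,\qquad A_0+(\sigma^2m/200+\|\Omega^{-1}\|B^2+1)^{1/2}\le0.08\sigma\sqrt m.$$

Take $t_0$ with $2^{t_0}>J'$. By (A.3), there is a $t_1$ such that

$$s=B\Big/\sum_{t=t_0}^{t_1}2^{t/2}\alpha_t\le\sigma/20.$$

Set $|u_j|=s2^{t/2}|a_j|/\alpha_t$ when $j\in B_t$, $t_0\le t\le t_1$ and $\alpha_t>0$. Set $u_j=0$ otherwise. Then

$$\sum_j|a_j||u_j|=B,\qquad\sum_{j\le m}u_j^2\le2s^2m\le\sigma^2m/200\quad\text{for all }m.$$

Some coordinate $k$ satisfies $\sum_j|a_{jk}||u_j|\ge B/d$. Give $u_j$ the sign of $a_{jk}$, so that $|\sum_ja_ju_j|\ge B/d$.

Apply Lemma A.1(b) to the finitely many $m<2^{t_1+1}$, and use $\|Q_m\mathbf v\|\le\|\mathbf v\|$ for larger $m$. W.h.p., for all $m$,

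$$\|Q_m\mathbf v\|^2\le\sigma^2m/200+\|\Omega^{-1}\|B^2+1.$$

From now on we work on the events (A.14) and (A.15). Since $c_n\ge2$, (A.13) gives, for all $m>J'$,

$$R_J-R_m+D_J\le\{(0.72+0.08)^2+0.01\}\sigma^2c_nm=0.65\,\sigma^2c_nm.$$

On the other hand, w.h.p. $D_m\ge0.75\,\sigma^2c_nm$ for $J'<m\le M_n$. For AIC, BIC and GCV this follows from (A.9). For CV it follows from (A.10), (A.15), $q_m=m+d$ and $\|r_m\|\le\|r_J\|=O_p(1)$.

Thus every minimizer lies in $[J,J']$. For such $m$ we have $\mu_m=\sum_ja_ju_j$, so Lemma A.1(b) and (A.14) give

$$|S_m|\ge\sqrt{c_n}\{B/d-o_p(1)\}-A_0.$$

This exceeds $A\sqrt{c_n}$ w.h.p., which proves (a).

(b) Choose $j>J$ with $a_j\ne0$. Let $u_j=\sigma/2$, and let the other entries vanish. If $m>J$ and $\mathrm{Crit}(m)\le\mathrm{Crit}(J)$, then w.h.p.

$$R_J-R_m\ge c_n(m-J)R_m/n\ge\tfrac34\sigma^2c_n(m-J).$$

However, (A.13) and Lemma A.4 give $R_J-R_m\le\{\sigma^2/2+o_p(1)\}c_n+O_p(1)m$, uniformly in $m$. Since $c_n\to\infty$ and $m\le(J+1)(m-J)$, the two bounds are w.h.p. incompatible. So $J$ is w.h.p. the only minimizer, and $S_J/\sqrt{c_n}\to_p\sigma a_j/2\ne0$. □

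**Proof of Theorems 2.1 and 2.2** Lemmas A.3 and A.5 give both positive assertions under (2.4).

If $\rho_J=0$, then $\mathbf G=\mathbf Xg$ with $\Pi_Jg=g$. By (A.1), w.h.p.

$$n^{-1/2}|\mathbf G^Te_{\hat m}|\le\hat\lambda_{\hat m+1}^{1/2}\|(\Pi_J-\hat\Pi_J)g\|R_{\hat m}^{1/2}=o_p(1).$$

Hence BIC is efficient in this case.

For the negative assertions we use a category argument, in the spirit of Freedman (1965). A related bias caused by random truncation appears in Castillo and Rousseau (2015). Take $A_n=\sqrt{c_n}$ if (2.4) fails. For Theorem 2.2(1), take the given $A_n=o(\sqrt{\log n})$. For a rectangle $\mathcal R$, put

$$\mathcal O_k=\bigcup_{n\ge k}\big\{\gamma\in\mathcal R:P_\gamma\{\mathcal E_n(kA_n)\}>1-1/k\big\}.$$

For fixed covariates and errors, $S_m$ and the finite criterion values are continuous in $\gamma$. Whether a value is infinite does not depend on $\gamma$. The slopes for which $\mathcal E_n(x)$ occurs therefore form an open set, and $\mathcal O_k$ is open by Fatou's lemma.

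The nonzero slopes $\gamma^0$ with finite expansions are dense in $\mathcal R$. The slopes $\gamma^{(n)}$ of Lemma A.6 converge to $\gamma^0$ and eventually belong to $\mathcal R$. For a suitable $u$, they eventually belong to $\mathcal O_k$. So $\mathcal O_k$ is dense.

A generic $\gamma$ thus belongs to every $\mathcal O_k$, and then $|S_{\hat m}|/A_n\to_p\infty$ along a subsequence. Finally,

$$\sqrt n|\hat\beta_{\hat m}-\beta_0|\ge\frac{|S_{\hat m}|}{\|\hat\Omega_{\hat m}\|},\qquad n(\hat\beta_{\hat m}-\beta_0)^T\hat\Omega_{\hat m}(\hat\beta_{\hat m}-\beta_0)\ge\frac{|S_{\hat m}|^2}{\|\hat\Omega_{\hat m}\|}.$$

Both $\|\hat\Omega_{\hat m}\|\le\|\mathbf Z\|^2/n$ and $R_{\hat m}/n\le\|\mathbf Y\|^2/n$ are $O_p(1)$. The assertions follow. □

**Proof of Theorem 2.3** (1) In this part, $m$ and $k$ range over powers of two. We have

$$R_N=\|\boldsymbol\varepsilon\|^2-U_N+2\boldsymbol\varepsilon^Tr_N+\|r_N\|^2=n\sigma^2+O_p(\sqrt n),$$

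so $N|\tilde\sigma^2-\sigma^2|=o_p(1)$. Taking $k=N$ in (2.5) gives $\|r_{\hat m_L}\|^2=O_p(N)$. Hence $\hat m_L\to_p\infty$.

Put $s_{mk}=\|(Q_k-Q_m)\mathbf W\|$. By Chebyshev's inequality, the bounds

$$|\boldsymbol\varepsilon^T(Q_k-Q_m)\mathbf W|\le s_{mk}k^{1/4},\qquad|U_k-U_m-\sigma^2(q_k-q_m)|\le k^{3/5}$$

fail with probability at most $Ck^{-1/5}$. This is summable over dyadic pairs $m<k$. So for large $J$, outside an event of arbitrarily small limiting probability,

$$|R_m-R_k-\tilde\sigma^2(k-m)-s_{mk}^2|\le s_{mk}^2/2+\tilde\sigma^2k^{2/3},\qquad J\le m<k\le N. \tag{A.16}$$

Combining this with (2.5) gives

$$s_{\hat m_Lk}^2\le C(\hat m_L+k^{2/3}),\qquad\hat m_L\le k\le N. \tag{A.17}$$

Let $m^*=n\min\mathrm{PE}/\sigma^2$, the minimum being over all integers up to $n$. Lemmas A.1(a) and A.2(b) give $m^*\to_p\infty$ and $m^*=o_p(N)$. The power of two $m_1\in[2m^*,4m^*)$ exceeds every minimizer of PE, so $\|r_{m_1}\|^2\le\sigma^2m^*$. By (A.16), $m_1$ satisfies (2.5) when $\tilde\sigma^2\ge3\sigma^2/4$. Hence $\hat m_L\le m_1$, and (A.17) gives

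$$\|r_{\hat m_L}\|^2=s_{\hat m_Lm_1}^2+\|r_{m_1}\|^2\le Cm^*.$$

This proves adaptivity.

Next, decompose as in (A.12), with $\mathbf W$ in place of $\mathbf Y$. By (A.17), Lemma A.2 and (A.3),

$$\begin{aligned}n^{-1/2}|\mathbf G^Tr_{\hat m_L}|&\le C\sum_{\hat m_L\le2^\ell<N}(b_\ell+\zeta_n)(\hat m_L^{1/2}+2^{\ell/3})+\hat\rho_N^{1/2}\|r_N\|\\&\le C\sup_{2^\ell\ge\hat m_L}2^{\ell/2}b_\ell+C\sqrt N\zeta_n+o_p(1)=o_p(1).\end{aligned}$$

Finally, $\sum_{J\le m\le N}n^{-1/2}|\mathbf G^T(I-Q_m)\boldsymbol\varepsilon|$ has conditional mean w.h.p. at most $C\sum_{2^\ell\ge J}b_\ell+C\zeta_n\log N$. Letting $J\to\infty$, we obtain $\mathbf G^Te_{\hat m_L}=o_p(\sqrt n)$. Lemma A.3 gives efficiency.

(2) By (A.3), there is a $c>0$ such that $2^{t/2}\alpha_t\ge c$ for infinitely many $t$. Put $\Delta_n=S_{\hat m}-n^{-1/2}\mathbf H^T\boldsymbol\varepsilon$. If the rule is adaptive at $\gamma\in\Gamma$, then $n\mathrm{PE}(\hat m)=o_p(N)$, so Lemma A.3 applies. If the rule is also efficient, then $\Delta_n\to_p0$.

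For integers $k,l\ge1$, put $s=\sigma/(2\sqrt k)$ and $\delta=sc/(4d)$. Let $\mathcal F_{kl}$ consist of the $\gamma\in\mathcal R$ such that, for all $n\ge l$,

$$P_\gamma\{\mathrm{PE}(\hat m)\le k\min\mathrm{PE}\}\ge0.9,\qquad P_\gamma(|\Delta_n|\le\delta)\ge0.9. \tag{A.18}$$

These sets cover the slopes in $\Gamma\cap\mathcal R$ at which the rule is adaptive and efficient. Since $\varepsilon$ has a density, the law of the data is continuous in $\gamma$ in total variation. For fixed data, the quantities in (A.18) are continuous in $\gamma$. Hence each $\mathcal F_{kl}$ is closed, and it suffices to show that its interior is empty.

Suppose that the interior is not empty. It then contains some $\gamma^0$ with $\Pi_{J_0}\gamma^0=\gamma^0$. For $J>J_0$, (A.1) gives

$$\kappa_n=\|(I-P_J)\mathbf X(\gamma^0+n^{-1/4}\phi_J)\|\le\hat\lambda_{J+1}^{1/2}\sqrt n\,\|(\Pi_{J_0}-\hat\Pi_{J_0})\gamma^0\|+o_p(1).$$

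We can thus fix $J$ so that $\sigma^2\rho_J/\delta^2\le0.1$, and so that $(1+n^{-1/2}\|\mathbf Z\|)\kappa_n\le\delta$ with probability at least $0.9-o(1)$.

Choose a large $t$ with $2^t>J$ and $2^{t/2}\alpha_t\ge c$. Construct $u$ on the single block $B_t$ as in Lemma A.6, so that $\sum u_j^2=s^22^t$ and $|\sum a_ju_j|\ge4\delta$. For large $n$, the slope

$$\gamma^0+n^{-1/4}\phi_J+n^{-1/2}\sum_ju_j\lambda_j^{-1/2}\phi_j$$

belongs to $\mathcal F_{kl}$. Under it, $\|r_{J-1}\|\to_p\infty$ by Lemma A.1(a). When $\kappa_n\le\delta$, we also have

$$kn\,\mathrm{PE}(J)\le k\{2\delta^2+2s^22^t+\sigma^2(J+d)\}+o_p(1),$$

which is w.h.p. less than $\sigma^22^t$ if $t$ was chosen large enough.

The first event in (A.18) then forces $J\le\hat m<2^t$. By Lemma A.1(b) and (c), $|\Delta_n|\ge4\delta-\delta-\delta-o_p(1)$ with probability at least $0.7-o(1)$. This contradicts the second part of (A.18). □

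**Proof of Proposition 2.1** Write $m=\hat m_E$. Clearly $m\to_p\infty$. Also $m\le J+n\hat\lambda_1^{-1}\sum_{j>J}\hat\lambda_j$ for each $J$, so $m=o_p(n)$. With $\xi=n^{-1/2}\sum_iH_iX_i$,

$$n^{-1}\|P_m\mathbf H\|^2=\sum_{j\le m}\frac{|\langle\xi,\hat\phi_j\rangle|^2}{n\hat\lambda_j}\le\frac{\|\xi\|^2}{n\hat\lambda_J}+\frac{\|(I-\hat\Pi_J)\xi\|^2}{\hat\lambda_1}.$$

The left side is $o_p(1)$, because $E\|(I-\Pi_J)\xi\|^2=E\{|H|^2\|(I-\Pi_J)X\|^2\}\to0$ as $J\to\infty$.

Since $m$ depends only on the curves, conditioning on the covariates gives (A.6) and

$$n^{-1/2}|\mathbf G^Te_m|\le\hat\rho_m^{1/2}\{\|r_m\|+O_p(1)\}.$$

By (A.1), $\|r_m\|^2\le\hat\lambda_1\|\gamma\|^2$. Lemma A.3 completes the proof. □

**Proof of Theorem 3.1** Write $\hat\beta=\hat\beta_{\hat m}$ and $\hat\Omega=\hat\Omega_{\hat m}$. Up to a constant, the quadratic term in (3.1) is $n(\beta-\hat\beta)^T\hat\Omega(\beta-\hat\beta)$. For every rule considered, $\hat\Omega\to_p\Omega$ and $\hat\beta\to_p\beta_0$.

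For sufficiency we argue as in Fan et al. (2014). In each case, $\hat\beta-\beta_0=o_p(\nu_n)$. W.h.p. the penalty weights therefore vanish on the support of $\beta_0$ and are at least $\nu_n/C$ elsewhere. Let $\tilde\beta$ be the least squares estimator restricted to that support. With the subscript 1 denoting the support,

$$\tilde\beta_1-\beta_{01}=\hat\Omega_{11}^{-1}\{\hat\Omega(\hat\beta-\beta_0)\}_1.$$

Thus $\hat\Omega(\hat\beta-\tilde\beta)$ vanishes on the support and is $o_p(\nu_n)$ elsewhere. So w.h.p. $\tilde\beta$ satisfies the optimality conditions of the strictly convex problem (3.1). This gives selection consistency, and (2.3), when it holds, gives the oracle limit.

For necessity in parts 1 and 2, take $\beta_0$ with no zero coordinate. W.h.p. all weights vanish and $\hat\beta_{\rm PLS}=\hat\beta$, so Theorems 2.1 and 2.2 apply.

For necessity in part 3, take $\beta_0=0$. The zero vector minimizes (3.1) only if $|S_{\hat m}|\le C\sqrt n\nu_n$. If (2.4) fails, we showed above that generically $|S_{\hat m}|/\sqrt{\log n}\to_p\infty$ along a subsequence. □

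**Proof of Theorem 4.1** First let $k\to\infty$ be deterministic, with $k=O(n^{1/6})$. Lemma A.2(a) gives $|\hat\lambda_j-\lambda_j|=o_p(\lambda_k/k)$ for $j=k,k+1$, while $\lambda_k-\lambda_{k+1}\asymp\lambda_k/k$.

Apply $I-\hat\Pi_k$ to the identity $(\hat K-\lambda_j)\phi_j=(\hat K-K)\phi_j$ when $j\le k$, and apply $\hat\Pi_k$ when $j>k$. W.h.p., for all $j$,

$$\|(\hat\Pi_k-\Pi_k)\phi_j\|\le Ck\|(\hat K-K)\phi_j\|/(\lambda_j\vee\lambda_k).$$

For Gaussian $X$, $E\|(\hat K-K)h\|^2\le C\langle h,Kh\rangle/n$. Therefore

$$\sum_j|\gamma_j|\,\|(\hat\Pi_k-\Pi_k)\phi_j\|=O_p(n^{-1/2}k\log k)=o_p(k^{-3/2}). \tag{A.19}$$

Put $\gamma_>=(I-\Pi_k)\gamma$. Since $\|\gamma_>\|^2\sim2/(3\pi^4k^3)$,

$$\|(I-\hat\Pi_k)\gamma\|^2=\frac{2+o_p(1)}{3\pi^4k^3}. \tag{A.20}$$

Moreover $E\{ZX(t)\}=t=\gamma(t)$, so $n^{-1}\sum_iZ_iX_i=\gamma+O_p(n^{-1/2})$. Uniformly in $m$,

$$n^{-1/2}\mathbf Z^T(I-P_m)\mathbf W=\sqrt n\|(I-\hat\Pi_m)\gamma\|^2+O_p(1)\|(I-\hat\Pi_m)\gamma\|. \tag{A.21}$$

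These two formulas prove Remark 4.1.

We next locate $\hat m$. Write

$$(I-P_k)\mathbf W=\mathbf X\gamma_>-P_k\mathbf X\gamma_>+(I-P_k)\mathbf X\Pi_k\gamma.$$

By (A.1) and (A.19), the last term has squared norm $o_p(nk^{-5})$. So does the second, because $\|P_k\mathbf X\gamma_>\|^2\le n\|\hat K\gamma_>\|\,\|\hat\Pi_k\gamma_>\|$ and $\|\hat K\gamma_>\|=O_p(k^{-7/2})$. By (A.20) and (A.21), projecting out $\mathbf Z$ removes only $O_p(nk^{-6})$ from the squared norm. Hence

$$\|r_k\|^2=\{2+o_p(1)\}\,n/(5\pi^6k^5).$$

Define $m_n$ by $2n/(\pi m_n)^6=(c_n-1)\sigma^2$. For each $x>0$,

$$\frac{\|r_{\lfloor xm_n\rfloor}\|^2}{(c_n-1)\sigma^2m_n}\to_p\frac{x^{-5}}5. \tag{A.22}$$

As in Li (1987), a fourth moment bound gives $P(|\boldsymbol\varepsilon^Tr_m|>m^{1/3}\|r_m\|)\le Cm^{-4/3}$, which is summable. Together with Lemmas A.3–A.5, this shows that, at both $m=\hat m$ and $m=\lfloor m_n\rfloor$,

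$$\mathrm{Crit}(m)-\|\boldsymbol\varepsilon\|^2=\{\|r_m\|^2+(c_n-1)\sigma^2m\}\{1+o_p(1)\}.$$

The function $x+x^{-5}/5$ has its unique minimum at $x=1$. Since $\|r_m\|$ is monotone, (A.22) implies $\hat m/m_n\to_p1$.

By (A.20), (A.21) and monotonicity of $\|(I-\hat\Pi_m)\gamma\|$,

$$n^{-1/2}\mathbf Z^T(I-P_{\hat m})\mathbf W=\frac{\sigma\sqrt{2(c_n-1)}}{3\pi}\{1+o_p(1)\}.$$

Lemma A.2(c) gives $\hat\rho_{\lfloor m_n/2\rfloor}=O_p(1/m_n)$. Another conditional fourth moment bound then yields

$$\max_{m_n/2\le m\le2m_n}n^{-1/2}|\mathbf G^T(I-P_m)\boldsymbol\varepsilon|=O_p(m_n^{-1/4}).$$

With (A.6), we obtain $n^{-1/2}\mathbf Z^T(I-P_{\hat m})\boldsymbol\varepsilon=n^{-1/2}\mathbf H^T\boldsymbol\varepsilon+o_p(1)$. Since $\hat\Omega_{\hat m}\to_p\omega^2$, the theorem follows. □

**Proof of Theorem 5.1** Take any orthonormal basis $(\phi_j)$, and put $\lambda_j=j^{-\tau}$ and $X=\sum_j\lambda_j^{1/2}\eta_j\phi_j$. The model becomes (1.1), and Assumption 2 holds. The only change is that $P_m$ projects onto $\boldsymbol\eta_1,\dots,\boldsymbol\eta_m$. We check each place where the form of $P_m$ was used.

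Lemma A.1 follows directly from the law of large numbers and the central limit theorem. The variables $\kappa_n$ vanish, as does $(I-P_J)\mathbf G$ when $\rho_J=0$.

On the event (A.4), for $k\le N$,

$$\|(I-P_k)\mathbf Xh\|^2\le\|\mathbf X(I-\Pi_k)h\|^2\le\tfrac32n\lambda_k\|h\|^2,$$

$$P_k\le2n^{-1}\sum_{j\le k}\boldsymbol\eta_j\boldsymbol\eta_j^T\le4n^{-1}\mathbf XK_k^{-1}\mathbf X^*.$$

These bounds replace (A.1) and (A.5) in the proof of Lemma A.2.

It remains to verify (A.8). Write

$$\mathbf H^T(I-P_{\hat m})\mathbf W=\mathbf H^T\mathbf X(I-\Pi_{\hat m})\gamma-\mathbf H^TP_{\hat m}\mathbf X(I-\Pi_{\hat m})\gamma.$$

The first term is $o_p(\sqrt n)$ as before. When $2^{\ell_0}\le\hat m\le N$, the second has norm w.h.p. at most

$$C\sqrt n\sum_{\ell\ge\ell_0}2^{-\ell\tau/2}L_{2^{\ell+1}\wedge N}^{1/2}.$$

This variable has mean at most $C\sqrt n\,2^{-\ell_0(\tau-1)/2}$. Letting $\ell_0\to\infty$ shows that the second term is also $o_p(\sqrt n)$. All other steps are unchanged. □
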